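\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\quad}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Ch}{\mathit{Ch}}

\begin{document}

\begin{center}
{\large THE CONVERSE OF THE GENERAL\\[4pt] MANIPULABILITY THEOREM}\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{abstract:} Consider a many-to-many matching model in which all preferences satisfy substitutability and the law of aggregate demand. By the General Manipulability Theorem, an agent to whom a stable rule does not give its optimal stable partners can misreport and gain in Blair's order. We determine when the converse is true. With at least three firms, it is true for a firm in every such market if and only if the firm chooses as if it maximized an additive value of its workers minus a convex cost of their number. No coalition of agents of this kind, even one drawn from both sides, can lift every member strictly above its optimal stable partners in Blair's order. For all preferences of the model we give a polynomial-time test of manipulability in Blair's order. If one firm is allowed to violate the law of aggregate demand, the problem is NP-hard.

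\section{Introduction}

In a many-to-many matching model, firms hire sets of workers and workers take sets of jobs. A \emph{stable rule} collects preferences and selects a matching that no agent and no firm-worker pair wants to upset. When preferences are \emph{substitutable}, stable matchings exist and each side has an optimal one. It is optimal in the order of Blair (1988), in which a set of partners $T$ is above a set $S$ if the agent, offered $S\cup T$, takes exactly $T$. A gain in this order is revealed by choice, so it is a gain for every preference that induces the same choices. Two results describe the incentives created by stable rules.

The first is the \textbf{Non-Manipulability Theorem} of Dubins and Freedman (1981) and Roth (1982). In the marriage model, nobody can obtain a partner better than his or her optimal stable partner by misreporting. Demange, Gale and Sotomayor (1987) proved it for every stable rule and for coalitions drawn from both sides. For one-sided coalitions of agents who want a single partner, it was extended by Mart\'{\i}nez et al.\ (2004), and by Hatfield and Kojima (2009) to markets with substitutability and the \emph{law of aggregate demand} (LAD). It fails for agents who want several partners (Roth, 1985; S\"{o}nmez, 1997).

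The second is the \textbf{General Manipulability Theorem}: an agent who does not receive its optimal stable partners can gain by misreporting. Sotomayor (1996, 2012) proved it for college admissions. Manasero and Oviedo (2022) proved it for many-to-many markets with substitutability and LAD, and they showed that the gain can be taken to be a gain in Blair's order.

In the marriage model each of these theorems is the converse of the other. With several partners the converse seems to be lost. However, the colleges in the examples of Roth and S\"{o}nmez do not gain in Blair's order. The stronger conclusion of Manasero and Oviedo therefore raises a question. \emph{For which preferences is their sufficient condition for a gain in Blair's order also necessary?}

We answer it as follows. Say that a firm has an \emph{elastic quota} if it ranks workers on one list and hires down the list while they clear a bar that weakly rises with the number hired. Equivalently, it maximizes an additive value minus a convex cost of headcount. Responsive preferences are a special case. In markets with substitutability and LAD we prove three results.

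\begin{enumerate}
\item With at least three firms, the converse holds for a firm in every market if and only if the firm has an elastic quota. Any other firm can gain in Blair's order, under every stable rule, in some market that has a unique stable matching and in which all other agents have quota one (Theorem~\ref{main}).

\item The Non-Manipulability Theorem holds in Blair's order for every coalition, from one side or both, whose members have elastic quotas (Theorem~\ref{coalition}).

\item For every agent, with or without an elastic quota, manipulability in Blair's order can be decided in polynomial time. One can also compute a report that secures a set at least as high in this order as the optimal stable set, and that no report improves upon in this order (Theorem~\ref{test}).
\end{enumerate}

We then drop LAD for firms. With at least three firms, elastic quotas form the largest domain of substitutable firm preferences that contains the quota-one preferences and on which no firm can manipulate the firm-optimal rule in Blair's order (Theorem~\ref{domain}). A single firm that violates LAD makes the decision problem NP-hard (Theorem~\ref{hard}).

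The closest positive results concern \emph{max-min} preferences, under which sets are compared through their worst members. They were studied by Ba\"{\i}ou and Balinski (2000), whose incentive claim was refuted by Hatfield, Kojima and Narita (2014). Jiao and Tian (2017) proved a Blocking Lemma and group strategy-proofness under the max-min criterion and a quota-saturability condition. Our Blocking Lemma (Proposition~\ref{blocking}) follows the line of Gale and Sotomayor (1985), Mart\'{\i}nez et al.\ (2010) and Jiao and Tian. It needs no fixed quotas, asks only substitutability and LAD of the agents outside the coalition, and also covers max-min gains (Remark~\ref{maxmin}). Theorem~\ref{main} shows that its hypothesis on the members cannot be weakened.

Other work on multi-partner incentives goes in different directions. Romero-Medina and Triossi (2017) restrict the whole profile by acyclicity. Arribillaga, Mill\'{a}n and Pepa Risma (2026) study obvious manipulations, which compare best and worst cases over the reports of others, whereas we compare outcomes profile by profile. Aziz, Seedig and von Wedel (2015) give algorithms for manipulation by responsive colleges, with gains measured in the responsive order.

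Section 2 describes the model and Section 3 the matching game. Section 4 characterizes elastic quotas. Section 5 contains the main results, and Section 6 treats preferences that are only substitutable.

\section{The Model}

Let $F$ and $W$ be disjoint finite sets of firms and workers. Each agent $a$ has a strict linear order $\succ_a$ over the subsets of the opposite side, and $\Ch_a(X)$ is its best subset of $X$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. Preferences are displayed as lists of the sets preferred to $\emptyset$. An agent has \emph{quota one} if its list contains only singletons.

\begin{definition}
A map $\Ch$ on the subsets of a finite set, with $\Ch(X)\subseteq X$, satisfies
\begin{itemize}
\item \textbf{substitutability} (SUB) if $Y\subseteq X$ implies $\Ch(X)\cap Y\subseteq \Ch(Y)$;
\item \textbf{consistency} (CON) if $\Ch(X)\subseteq Y\subseteq X$ implies $\Ch(Y)=\Ch(X)$;
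\item the \textbf{law of aggregate demand} (LAD) if $Y\subseteq X$ implies $|\Ch(Y)|\leq|\Ch(X)|$.
\end{itemize}
\end{definition}

Every $\Ch_a$ satisfies CON. For any map, SUB and LAD together imply CON. All preferences in this paper are substitutable. An \emph{LAD profile} is one in which all of them also satisfy LAD. The \emph{restriction} $\succ_a|_B$ moves every set not contained in $B$ below $\emptyset$. Its choice map is $X\mapsto \Ch_a(X\cap B)$, so restriction preserves SUB and LAD.

For a set $S$ with $\Ch(S)=S$, the set of partners \emph{desired} at $S$ is
\[
D(S)=\{y\notin S: y\in \Ch(S+y)\}.
\]
\emph{Blair's order} is defined by $T\succeq^B S$ if $\Ch(T\cup S)=T$. This implies $\Ch(T)=T$. We write $T\succ^B S$ if in addition $T\neq S$. Subscripts indicate the agent.

A \emph{matching} is a set $\mu\subseteq F\times W$, and $\mu(a)$ is the set of partners of $a$. Agent $a$ \emph{blocks} $\mu$ if $\Ch_a(\mu(a))\neq\mu(a)$, and $\mu$ is \emph{individually rational} if no agent blocks it. A pair $(f,w)$ \emph{blocks} $\mu$ if $w\in D_f(\mu(f))$ and $f\in D_w(\mu(w))$. An individually rational matching with no blocking pair is \emph{stable}.

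The following facts are standard.

\begin{lemma}\label{basic}
Let $\Ch$ satisfy SUB and CON, and let $\Ch(S)=S$.

a) If $S\subseteq X$, then $\Ch(X)\subseteq S\cup D(S)$, and $\Ch(X)=S$ if and only if $X\cap D(S)=\emptyset$.

b) If $T\succeq^B S$, then $D(T)\subseteq D(S)$. The relation $\succeq^B$ is a partial order on the sets fixed by $\Ch$.
\end{lemma}

\begin{proof}
a) The inclusion follows from SUB. If $X\cap D(S)=\emptyset$, then $\Ch(X)\subseteq S$, and CON gives $\Ch(X)=S$. Conversely, if $\Ch(X)=S$, then CON gives $\Ch(S+y)=S$ for all $y\in X$.

b) By a), $T\succeq^B S$ says that $\Ch(T)=T$ and $S\cap D(T)=\emptyset$. Let $y\in D(T)$. Then $y\notin S$, and $\Ch((T\cup S)+y)\neq T$ by a). By CON, $y$ is chosen from $(T\cup S)+y$, so $y\in D(S)$ by SUB. If $U\succeq^B T\succeq^B S$, then $D(U)\subseteq D(T)$ is disjoint from $S$, so $U\succeq^B S$. Reflexivity and antisymmetry are immediate.
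\end{proof}

\section{Matching Game: Preliminaries}

A \emph{stable rule} $h$ assigns to each substitutable profile $\succ$ a matching $h(\succ)$ that is stable at $\succ$. An agent may report any substitutable preference.\footnote{Every misreport that we construct is responsive, so nothing changes if reports must satisfy LAD.}

\begin{definition}
Agent $a$ can \textbf{Blair-manipulate} $h$ at $\succ$ if some report $\succ_a'$ gives
\[
h(\succ_{-a},\succ_a')(a)\succ_a^B h(\succ)(a).
\]
\end{definition}

In the \emph{deferred acceptance algorithm} (DA), each firm repeatedly makes offers to its choice from the workers who have not rejected it. Each worker keeps its choice from the offers received so far and rejects the rest. Let $A_w$ be the set of all firms that make an offer to $w$ during the algorithm. We use three known results.

\begin{proposition}\label{known}
a) \textbf{(Roth, 1984; Blair, 1988)} At a substitutable profile, DA ends at a stable matching $\mu_F$ with $\mu_F(w)=\Ch_w(A_w)$. Every stable $\nu$ satisfies $\mu_F(f)\succeq_f^B\nu(f)$ and $\nu(w)\succeq_w^B\mu_F(w)$ for all $f$ and $w$. Exchanging the sides gives $\mu_W$.

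b) \textbf{(Alkan, 2002)} At an LAD profile, each agent has the same number of partners in all stable matchings.

c) \textbf{(Manasero and Oviedo, 2022)} At an LAD profile, if $h$ is a stable rule and $h(\succ)(f)\neq\mu_F(f)$, then $f$ can Blair-manipulate $h$. The same holds for workers and $\mu_W$.
\end{proposition}

The rule that selects $\mu_F$ is denoted by $h_F$. The model is symmetric, so every statement about firms has a counterpart for workers.

We next describe the rest of the market as a coalition of firms sees it. Fix a nonempty $K\subseteq F$, and suppose that the agents outside $K$ satisfy LAD. Put $E=K\times W$. For $X\subseteq F\times W$ let $X_f=\{w:(f,w)\in X\}$, and for a matching $\nu$ let $\nu_K=\nu\cap E$. The true choice of the coalition from $X\subseteq E$ is
\[
\Ch_K(X)=\bigcup_{f\in K}\{f\}\times \Ch_f(X_f).
\]
Its desired sets $D_K(S)$ and its order $\succeq_K^B$ are computed firm by firm.

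For $X\subseteq E$, let $\succ^X$ be a profile in which each $f\in K$ reports a preference with choice map $Y\mapsto Y\cap X_f$, and all other agents report truthfully. An additive valuation that is positive on $X_f$ and negative elsewhere gives such a report, and $\succ^X$ is an LAD profile. The \emph{market choice} is
\[
M(X)=\mu_F(\succ^X)\cap E .
\]
A set $T\subseteq E$ is \emph{attainable} if $M(T)=T$.

Call $\nu$ \emph{stable outside $K$} if it is blocked by no agent outside $K$ and by no pair $(g,w)$ with $g\notin K$. For such $\nu$, let $R(\nu)$ be the set of pairs $(f,w)\in E\setminus\nu$ with $f\notin D_w(\nu(w))$. A matching that is stable for some reports of $K$ is stable outside $K$. For $\nu$ stable outside $K$, the definitions give
\begin{align}
\nu\text{ is stable at }\succ^X&\iff \nu_K\subseteq X\subseteq\nu_K\cup R(\nu),\label{e1}\\
\nu\text{ is stable at }\succ&\iff \Ch_K(\nu_K)=\nu_K\text{ and }D_K(\nu_K)\subseteq R(\nu).\label{e2}
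\end{align}

Part a) of the next lemma is the argument by which Manasero and Oviedo force an outcome. Part b) uses familiar comparative statics; see Chambers and Yenmez (2017).

\begin{lemma}\label{market}
a) Every $\nu$ that is stable at $\succ^X$ has $\nu_K=M(X)$.

b) $M$ satisfies SUB and LAD, and hence CON.

c) $T$ is attainable if and only if $T=\nu_K$ for some $\nu$ that is stable outside $K$.

d) Let $\Ch_K(S)=S$. Then $S=\nu_K$ for some $\nu$ that is stable at $\succ$ if and only if $M(S\cup D_K(S))=S$.
\end{lemma}

\begin{proof}
a) At $\succ^X$, Blair's order of $f\in K$ is inclusion. So $\nu(f)\subseteq M(X)_f$ by Proposition~\ref{known}a), and the two sets have equal size by Proposition~\ref{known}b).

b) Let $X\subseteq Y$ and $\nu=\mu_F(\succ^X)$. Let $N$ consist of the pairs $(g,w)\in F\times W$ such that, under $\succ^X$, firm $g$ desires $w$ at $\nu(g)$. Then $N\cap E=X\setminus M(X)$. By stability, $g\notin D_w(\nu(w))$ for all $(g,w)\in N$.

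In the profile $\succ^Y$, restrict each firm $g$ to $W\setminus N_g$. Run DA and call the outcome $\nu'$. The first offers of $g\notin K$ go to $\Ch_g(W\setminus N_g)=\nu(g)$, by Lemma~\ref{basic}a). Those of $f\in K$ go to $Y_f\setminus N_f\supseteq\nu(f)$. Thus each worker $w$ finally chooses from a superset of $\nu(w)$, which gives
\[
\nu'(w)\succeq_w^B\nu(w)\quad\text{and}\quad|\nu'(w)|\geq|\nu(w)|.
\]
By Lemma~\ref{basic}b), no pair in $N$ blocks $\nu'$ at $\succ^Y$. The restrictions do not affect the other pairs. Hence $\nu'$ is stable at $\succ^Y$, and $\nu'_K=M(Y)$ by a).

Since $\nu'$ avoids $N$, we have $M(Y)\cap X\subseteq M(X)$, which is SUB. For $g\notin K$, LAD gives $|\nu'(g)|\leq|\Ch_g(W\setminus N_g)|=|\nu(g)|$. As $|\nu'|\geq|\nu|$, it follows that $|M(Y)|\geq|M(X)|$.

c) Use (\ref{e1}) with $X=T$, together with a).

d) By (\ref{e1}) and (\ref{e2}), a matching with $\nu_K=S$ is stable at $\succ$ if and only if it is stable at $\succ^{S\cup D_K(S)}$. Now use a).
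\end{proof}

\begin{remark}\label{force}
Whatever $K$ reports, a stable rule gives it an attainable set. Conversely, if $T$ is attainable, every stable rule gives $T$ to $K$ at $\succ^T$.
\end{remark}

\section{Elastic Quotas}

\begin{definition}
A firm has an \textbf{elastic quota} if there are a strict ranking of $W$ and integers $q(w)\geq0$, weakly decreasing down the ranking, such that for every $X\subseteq W$ the $j$-th best worker $w$ of $X$ is chosen from $X$ if and only if $j\leq q(w)$.
\end{definition}

Thus $q(w)$ is the largest headcount at which $w$ is worth employing. Such a choice map satisfies SUB, since deleting workers can only improve the position of $w$. It satisfies LAD, since adding workers can only improve the $j$-th best one. Responsive preferences with quota $q_f$ have $q(w)=q_f$ for acceptable workers and $q(w)=0$ for the others. The preference $w_1w_2,\,w_1,\,w_2,\,w_3$ has an elastic quota with $q=(2,2,1)$, and its choice map is not responsive.

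\begin{definition}
A choice map has \textbf{uniform replacement} if, whenever $\Ch(S)=S$ and $y,z\in D(S)$,
\[
S\setminus \Ch(S+y)=S\setminus \Ch(S+z).
\]
\end{definition}

That is, whom the firm dismisses does not depend on whom it hires. The next proposition is an analogue, for variable headcount, of the characterization of responsive choice by Chambers and Yenmez (2018).

\begin{proposition}\label{elastic}
For a substitutable preference with choice map $\Ch$, the following are equivalent:
\begin{enumerate}
\item[i.] it has an elastic quota;
\item[ii.] it has uniform replacement;
\item[iii.] there are values $v(w)$ and marginal costs $c_1\leq\dots\leq c_{|W|}$ such that, for every $X$, the set $\Ch(X)$ is the unique maximizer of $\sum_{w\in T}v(w)-\sum_{j\leq|T|}c_j$ over $T\subseteq X$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i) implies (iii).} Let $v(w)$ be the position of $w$ counted from the bottom of the ranking, and let $c_j=\frac12+|\{w:q(w)<j\}|$. The values are distinct and differ from all costs. So the unique maximizer contains the $j$-th best worker $w$ of $X$ exactly when $v(w)>c_j$, that is, when $q(w)\geq j$.

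\emph{(iii) implies (i).} Rank workers by value, breaking ties arbitrarily, and put $q(w)=|\{j:c_j<v(w)\}|$. The resulting choice from $X$ is a maximizer, so it equals $\Ch(X)$.

\emph{(i) implies (ii).} Let $\Ch(S)=S\neq\emptyset$, and let $x$ be the lowest member of $S$, so that $q(x)\geq|S|$. If $q(x)>|S|$, no member of $S$ is rejected from any $S+y$. If $q(x)=|S|$, every $y\in D(S)$ ranks above $x$, and $\Ch(S+y)=S+y-x$.

\emph{(ii) implies (i).} We use induction on $|W|$. If $\Ch(X)=X$ for all $X$, take $q\equiv|W|$. Otherwise let $k$ be the least size of a set from which some worker is rejected. A $k$-set $Z$ rejects at most one worker: if it rejects $x$, then $\Ch(Z)=\Ch(Z-x)=Z-x$ by CON. We claim that
\begin{equation}\label{swap}
\begin{gathered}
\text{if a $k$-set $Z$ rejects $x$, and $z\in Z-x$, $y\notin Z$,}\\
\text{then $Z-z+y$ rejects $x$ or $y$.}
\end{gathered}
\end{equation}
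Indeed, $z$ is desired at $Z-z$ and displaces $x$. So either $y$ is not desired at $Z-z$, or it also displaces $x$.

For $|Y|\geq k$, call $u\in Y$ \emph{last in $Y$} if every $k$-subset of $Y$ containing $u$ rejects $u$. Some $k$-set has a last worker. We show that if $u$ is last in $Y$ and $b\notin Y$, then $u$ or $b$ is last in $Y+b$. For $k=1$, $u$ remains last, so let $k\geq2$. Let $\mathcal S$ be the family of $(k-1)$-subsets of $Y$ that contain $u$. For $S\in\mathcal S$, apply (\ref{swap}) to $S+z$ with any $z\in Y\setminus S$. It shows that $S+b$ rejects $u$ or $b$. If it rejects $u$ for all $S\in\mathcal S$, then $u$ is last in $Y+b$.

Otherwise $S+b$ rejects $b$ for some $S\in\mathcal S$. Let $S'=S-z+y\in\mathcal S$ arise from $S$ by one exchange, so that $y\neq u$. By (\ref{swap}), the one worker rejected from $S'+b$ is $b$ or $y$. It is also $u$ or $b$, so it is $b$. Any two members of $\mathcal S$ are connected by such exchanges. Hence $S+b$ rejects $b$ for all $S\in\mathcal S$.

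Now let $S\subseteq Y-u$ have $k-1$ elements, and pick $z\in S$. The set $S+u$ rejects $u$, and $S-z+u+b$ rejects $b$. By SUB, $S+u+b$ rejects both. By CON, $\Ch(S+b)=\Ch(S+u+b)$, so $S+b$ rejects $b$. Thus $b$ is last in $Y+b$.

It follows that $W$ has a last worker $u$. By SUB and the choice of $k$, $u$ is chosen from $X\ni u$ exactly when $|X|\leq k-1$. In either case $\Ch(X)-u=\Ch(X-u)$. By induction, the choices from subsets of $W-u$ are given by a ranking and numbers $q(w)$. Replacing $q(w)$ by $\max\{q(w),k-1\}$ changes none of them. For if $w$ is the $j$-th best of some set and $j<k$, the best $j$ workers of that set reject nobody, so $q(w)\geq j$ already. Finally, rank $u$ at the bottom and put $q(u)=k-1$.
\end{proof}

\section{Converse Property}

In this section all true preferences satisfy substitutability and LAD.

\begin{definition}
A preference $\succ_f$ has the \textbf{converse property} if, for every LAD profile $\succ$ containing it and every stable rule $h$, firm $f$ can Blair-manipulate $h$ at $\succ$ if and only if $h(\succ)(f)\neq\mu_F(\succ)(f)$.
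\end{definition}

\begin{remark}
With $\succ_f$ in place of Blair's order, no firm that ever hires two workers has this property once it has a rival. The argument is that of S\"{o}nmez (1997). Let $\Ch_f(\{x,y\})=\{x,y\}$ and $\{x\}\succ_f\{y\}$. Take $\succ_g:y,x$, $\succ_x:g,f$ and $\succ_y:f,g$, and give the other agents empty lists. The unique stable matching gives $f$ the set $\{y\}$, while $\{x\}$ is attainable.
\end{remark}

The next example shows that substitutability and LAD do not imply the converse property.\bigskip

\noindent\textbf{Example}\quad Firm $f_1$ has one post for $w_1$ or $w_2$, and another for $w_3$:
\[
\begin{array}{ll}
\succ_{f_1}:w_1w_3,\ w_2w_3,\ w_1,\ w_2,\ w_3,\qquad & \succ_{w_1}:f_2,f_1,\\
\succ_{f_2}:w_3,w_1, & \succ_{w_2}:f_1,f_3,\\
\succ_{f_3}:w_2,w_3, & \succ_{w_3}:f_3,f_1,f_2.
\end{array}
\]
The unique stable matching is $\{(f_1,w_2),(f_2,w_1),(f_3,w_3)\}$. If $f_1$ lists only $w_1$, it obtains $w_1$, and $\{w_1\}\succ_{f_1}^B\{w_2\}$. Its fruitless offer to $w_3$ is what drives $f_2$ to $w_1$. In the terminology of Kesten (2010), one post is an interrupter that harms the other.\hfill$\square$\bigskip

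We first describe all gains of this kind. Fix $K$, $E$ and $M$ as in Section 3. A \emph{state} is a pair $(S,P)$ of subsets of $E$ with
\[
\Ch_K(S)=S,\qquad P\subseteq D_K(S),\qquad M(S\cup P)=S.
\]
In a state, $S$ is attainable by CON, and LAD gives
\begin{equation}\label{size}
|M(X)|\leq|S|\quad\text{for all }X\subseteq S\cup P.
\end{equation}
For $y\in P$, LAD also shows that $\Ch_K(S+y)$ is either $S+y$ or $S+y-d(y)$ for a single $d(y)\in S$. In the first case $d(y)$ is undefined.

\begin{definition}
In a state $(S,P)$, a set $Q\subseteq P$ is \textbf{self-sustaining} if, for every $y\in Q$, the element $d(y)$ is defined and $|M((S\cup Q)-d(y))|=|S|$.
\end{definition}

In words, if the coalition gives up the pair that $y$ would displace, the market grants it some pair of $Q$ in return. The cycle used below is a form of the rotations of Irving and Leather (1986); see Bonifacio et al.\ (2021) for many-to-many markets.

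\begin{lemma}\label{cycle}
Let $(S,P)$ be a state.

a) If $T\subseteq S\cup P$ is attainable and $T\succeq_K^B S$, then $T\setminus S$ is self-sustaining.

b) If $Q\neq\emptyset$ is self-sustaining, there is $T\subseteq S\cup Q$ such that $T\succ_K^B S$, $|T|=|S|$, and $(T,\,Q\cap D_K(T))$ is a state.
\end{lemma}

\begin{proof}
a) By (\ref{size}), $|T|\leq|S|$. Since $T=\Ch_K(S\cup T)$, LAD gives $|T|=|S|$ and $|\Ch_K(S+y)|\leq|S|$ for each $y\in T\setminus S$. So $d(y)$ is defined, and $d(y)\notin T$ by SUB. Hence $|M((S\cup T)-d(y))|\geq|M(T)|=|S|$, with equality by (\ref{size}).

b) For $y\in Q$, the set $M((S\cup Q)-d(y))$ contains $S-d(y)$ by SUB and has $|S|$ elements. So it contains exactly one element $\sigma(y)$ of $Q$. Let $Z$ be a cycle of the map $\sigma:Q\to Q$, possibly of length one. The map $\sigma$ permutes $Z$, and $\sigma(y)$ depends only on $d(y)$. Therefore $d$ is injective on $Z$. Put
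\[
T=(S\setminus d(Z))\cup Z,\qquad X=(S\cup Q)\setminus d(Z),
\]
so that $|T|=|S|$. By SUB, $\Ch_K(S\cup Z)\subseteq T$, and by LAD the two sets are equal. Thus $T\succ_K^B S$.

For each $y\in Z$ we have $\sigma(y)\in X\subseteq(S\cup Q)-d(y)$, so $\sigma(y)\in M(X)$ by SUB. Likewise $S\setminus d(Z)\subseteq M(X)$. Hence $T\subseteq M(X)$, and $M(X)=T$ by (\ref{size}). Since $T\cup(Q\cap D_K(T))$ lies between $T$ and $X$, CON completes the proof.
\end{proof}

\begin{proposition}[Blocking Lemma]\label{blocking}
At an LAD profile, let $K$ be a nonempty set of firms with elastic quotas. Let $\nu$ be an individually rational matching with $\nu(f)\succ_f^B\mu_F(f)$ for all $f\in K$. Then $\nu$ is blocked by a pair $(g,w)$ such that $g\notin K$ and $\nu(w)\not\succeq_w^B\mu_F(w)$.
\end{proposition}

\begin{proof}
Suppose there is no such pair. Restrict each worker $w$ with $\nu(w)\succeq_w^B\mu_F(w)$ to the set $A_w\cup\nu(w)$. The new profile is an LAD profile, $\nu$ remains individually rational, and DA runs exactly as before, so $\mu_F$ is unchanged. For a restricted worker, Lemma~\ref{basic} applied to its original preference gives
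\[
A_w\cap D_w(\nu(w))\subseteq A_w\cap D_w(\mu_F(w))=\emptyset .
\]
So this worker now desires no firm at $\nu$. Hence $\nu$ is stable outside $K$ at the new profile, which we use from here on.

Put $T=\nu_K$, $S=\mu_F\cap E$ and $P=D_K(S)$. By Lemma~\ref{market}, $T$ is attainable and $(S,P)$ is a state. Each $f\in K$ has two properties.
\begin{enumerate}
\item[($\alpha$)] $T_f\subseteq S_f\cup P_f$, $T_f\neq S_f$ and $|T_f|\geq|S_f|$.
\item[($\beta$)] If $|T_f|=|S_f|$, there is $x_f\in S_f\setminus T_f$ such that $\Ch_f(S_f+y)=S_f+y-x_f$ for all $y\in P_f$.
\end{enumerate}
Property ($\alpha$) follows from $T_f\succ_f^B S_f$, Lemma~\ref{basic}a) and LAD. For ($\beta$), take $z\in T_f\setminus S_f$. By LAD, $|\Ch_f(S_f+z)|=|S_f|$, so $z$ displaces one worker $x_f$, and $x_f\notin T_f$ by SUB. By uniform replacement (Proposition~\ref{elastic}), every $y\in P_f$ displaces exactly $x_f$.

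By ($\alpha$) and (\ref{size}), $|T_f|=|S_f|$ for all $f\in K$, and $P\neq\emptyset$. By ($\beta$), for each $y\in P$ the element $d(y)$ is defined and lies outside $T$. Hence
\[
|M((S\cup P)-d(y))|\geq|M(T)|=|S|,
\]
and the whole of $P$ is self-sustaining. Lemma~\ref{cycle}b) gives $T'\succ_K^B S$ such that $(T',P\cap D_K(T'))$ is a state. By Lemma~\ref{basic}b), $D_K(T')\subseteq P$, so $M(T'\cup D_K(T'))=T'$. By Lemma~\ref{market}d), some stable matching gives $T'$ to $K$. Then $S\succeq_K^B T'$ by Proposition~\ref{known}a), a contradiction.
\end{proof}

\begin{remark}\label{maxmin}
The gain of $f$ enters the proof only through ($\alpha$) and ($\beta$). These also hold if $f$ is responsive, fills its quota under both $\nu$ and $\mu_F$, and ranks the worst member of $\nu(f)$ strictly above the worst member of $\mu_F(f)$. Proposition~\ref{blocking} therefore applies to such max-min gains as well.
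\end{remark}

We can now prove the main result.

\begin{theorem}[Converse of the General Manipulability Theorem]\label{main}
Let $|F|\geq3$, and let $\succ_f$ satisfy substitutability and LAD. Then $\succ_f$ has the converse property if and only if it has an elastic quota.

If it does not, there are quota-one preferences for all other agents such that the stable matching is unique and $f$ can Blair-manipulate every stable rule.
\end{theorem}

\begin{proof}
Let $f$ have an elastic quota. If $h(\succ)(f)\neq\mu_F(f)$, it can Blair-manipulate by Proposition~\ref{known}c). Suppose that $h(\succ)(f)=\mu_F(f)$ and that a report of $f$ produces $\nu$ with $\nu(f)\succ_f^B\mu_F(f)$. At the true profile, $\nu$ is individually rational and every blocking pair contains $f$. This contradicts Proposition~\ref{blocking} with $K=\{f\}$.

Now suppose $f$ has no elastic quota. By Proposition~\ref{elastic}, there are $S=\Ch_f(S)$ and $y,z\in D_f(S)$ that displace different sets. By LAD each displaces at most one worker. After exchanging $y$ and $z$ if necessary, there is $s\in S$ with
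\[
\Ch_f(S+y)=S+y-s=:T\qquad\text{and}\qquad s\in \Ch_f(S+z).
\]
We claim that $z\in \Ch_f(S+y+z)$. Otherwise $\Ch_f(S+y+z)=T$ by CON, so $S-s\subseteq \Ch_f(S+z)$ by SUB. Then $\Ch_f(S+z)=S+z$ is larger than $T$, contrary to LAD.

Take two other firms $g,g'$ and set
\[
\begin{array}{lll}
\succ_g:z,y,\qquad & \succ_{g'}:s,z,\qquad & \\
\succ_y:g,f, & \succ_z:g',f,g,\qquad & \succ_s:f,g'.
\end{array}
\]
The workers in $S-s$ list only $f$, and all remaining agents have empty lists.

Let $\nu$ be stable. Let $X$ consist of $S$ and those of $y,z$ who are not matched to their first choice. Then $\nu(f)\subseteq X$, and each worker in $X\setminus\nu(f)$ desires $f$. By stability and Lemma~\ref{basic}a), $\nu(f)=\Ch_f(X)$.

Suppose that $z$ is not matched to $g'$, so $z\in X$. Since $(g',z)$ does not block, $g'$ employs $s$, and hence $s\notin \Ch_f(X)$. As $s\in \Ch_f(S+z)$, this forces $X=S+y+z$. By the claim, $f$ employs $z$. Since $y\in X$, firm $g$ employs neither $z$ nor $y$, and $(g,y)$ blocks. This contradiction shows that $z$ is matched to $g'$. Then $y$ is matched to $g$, for otherwise $(g,y)$ blocks. So $X=S$ and $\nu(f)=S$, and the stable matching is unique.

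Finally, assign $T$ to $f$, $z$ to $g$ and $s$ to $g'$. This matching is stable outside $\{f\}$, because it is individually rational and every firm other than $f$ has its first choice. By Lemma~\ref{market}c) and Remark~\ref{force}, $f$ can obtain $T$ under every stable rule, and $T\succ_f^B S$.
\end{proof}

The Blocking Lemma also gives a many-to-many version of the theorem of Demange, Gale and Sotomayor (1987), by their argument. Write $\mu^a$ for $\mu_F$ if $a\in F$, and for $\mu_W$ if $a\in W$.

\begin{theorem}[Non-Manipulability in Blair's order]\label{coalition}
At an LAD profile, let $A\subseteq F\cup W$ be a nonempty set of agents with elastic quotas. Let $\nu$ be stable at a profile in which only members of $A$ misreport. Then $\nu(a)\succ_a^B\mu^a(a)$ fails for some $a\in A$.
\end{theorem}

\begin{proof}
Suppose it holds for all $a\in A$. Then $\nu$ is individually rational at the true profile. By symmetry we may assume that $K=A\cap F$ is nonempty. Let $(g,w)$ be the pair given by Proposition~\ref{blocking}, so $g\notin A$. Every worker $w'\in A$ has $\nu(w')\succeq_{w'}^B\mu_W(w')\succeq_{w'}^B\mu_F(w')$, so $w\notin A$. Both $g$ and $w$ report truthfully, and hence they block $\nu$ at the reported profile. This is a contradiction.
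\end{proof}

For an agent with quota one, Blair's order agrees with the preference order on individually rational sets. Theorem~\ref{coalition} thus includes the theorems of Dubins and Freedman and of Demange, Gale and Sotomayor, and the case without contracts of Hatfield and Kojima (2009). Together with Proposition~\ref{known}c), it also gives a converse to the General Impossibility Theorem of Sotomayor (2012).

\begin{corollary}
Let all agents have elastic quotas, and let $h$ be a stable rule. If there are several stable matchings, some agent can Blair-manipulate $h$. If there is only one, no coalition can misreport so that all its members strictly gain in Blair's order.
\end{corollary}

For a firm without an elastic quota, the answer depends on the market. The next theorem gives it. Its deletion step adapts the removal of underdemanded schools by Tang and Yu (2014). For $K=\{f\}$ we identify $E$ with $W$.

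\begin{theorem}\label{test}
At an LAD profile, let $f$ be any firm and $S_0=\mu_F(f)$. The state $(S_0,D_f(S_0))$ has a largest self-sustaining set $Q_0$.

a) Firm $f$ can Blair-manipulate a stable rule $h$ if and only if $h(\succ)(f)\neq S_0$ or $Q_0\neq\emptyset$.

b) There is a set $T^*\succeq_f^B S_0$ that one report secures under every stable rule, and such that no report under any stable rule gives $f$ a set $T\succ_f^B T^*$.

c) Both $Q_0$ and $T^*$ can be computed with at most $1+|W|^2/4$ runs of DA and polynomially many further steps and evaluations of $\Ch_f$.
\end{theorem}

\begin{proof}
The pair $(S_0,D_f(S_0))$ is a state by Lemma~\ref{market}d). In any state $(S,P)$, start with $Q=P$. A \emph{pass} computes $M((S\cup Q)-x)$ for all $x\in S$. It then deletes each $y\in Q$ for which $d(y)$ is undefined or $|M((S\cup Q)-d(y))|<|S|$. By LAD for $M$, a pass never deletes a member of a self-sustaining subset of $Q$. Repeat until $Q$ is empty or nothing is deleted. The result is self-sustaining and contains every self-sustaining set. In particular, $Q_0$ exists.

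Call a state $(S,P)$ \emph{complete} if every attainable $T\succeq_f^B S$ lies in $S\cup P$. The initial state is complete by Lemma~\ref{basic}a). Let $(S,P)$ be complete, with largest self-sustaining set $Q$. By Lemma~\ref{cycle}a), every attainable $T\succeq_f^B S$ lies in $S\cup Q$. If $Q=\emptyset$, such a $T$ equals $\Ch_f(S\cup T)=S$. If $Q\neq\emptyset$, Lemma~\ref{cycle}b) gives an attainable $T\succ_f^B S$. Applied to the initial state, with Remark~\ref{force} and Proposition~\ref{known}c), this proves a).

When $Q\neq\emptyset$, move to the state $(T,Q\cap D_f(T))$ of Lemma~\ref{cycle}b). It is again complete. Indeed, an attainable $T'\succeq_f^B T$ lies in $S\cup Q$ by transitivity, it lies in $T\cup D_f(T)$ by Lemma~\ref{basic}a), and $D_f(T)\cap S=\emptyset$. The new second coordinate is a proper subset of $Q$, because $T$ meets $Q$. So the process stops at a complete state $(T^*,P^*)$ with no nonempty self-sustaining set. With Remark~\ref{force}, this proves b).

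For c), one run of DA finds $S_0$. The first coordinate always has $|S_0|$ elements, so each pass takes $|S_0|$ runs. A pass that deletes nothing supplies the map $\sigma$ needed for the move. Each pass is therefore followed by the loss of at least one element of $Q$, and there are at most $|D_f(S_0)|\leq|W|-|S_0|$ passes. Finally, $|S_0|(|W|-|S_0|)\leq|W|^2/4$.
\end{proof}

\section{The converse with substitutable preferences}

We now allow firms to violate LAD. This does not enlarge the domain on which the converse holds for all firms, because such a firm lets a rival manipulate. The construction is of the kind used by Hatfield and Milgrom (2005) to show that strategy-proofness needs LAD.

\begin{theorem}\label{domain}
Let $|F|\geq3$. Let $\mathcal D$ be a set of substitutable preferences over $2^W$ that contains all quota-one preferences. The following are equivalent:
\begin{enumerate}
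\item[i.] no firm can Blair-manipulate $h_F$ at any profile in which the firms' true preferences belong to $\mathcal D$ and the workers' preferences satisfy substitutability and LAD;
\item[ii.] every preference in $\mathcal D$ has an elastic quota.
\end{enumerate}
The equivalence remains true if workers are required to have quota one.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it suffices to show that (i) fails, with quota-one workers, when some $\succ_f\in\mathcal D$ violates LAD. Choose $X$ and $z\notin X$ with $|\Ch_f(X+z)|<|\Ch_f(X)|$, and put $S=\Ch_f(X)$. By CON and SUB, $z\in \Ch_f(X+z)\subseteq S+z$. So $\Ch_f(S+z)=\Ch_f(X+z)$, and this set omits two distinct workers $s_1,s_2\in S$. Set
\[
\begin{array}{lll}
\succ_g:z,s_2,\qquad & \succ_{g'}:s_1,z,\qquad & \\
\succ_z:g',g,f,\qquad & \succ_{s_1}:f,g', & \succ_{s_2}:f,g.
\end{array}
\]
The other workers in $S$ list only $f$, and all remaining agents have empty lists.

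In a stable matching $f$ does not employ $z$, since otherwise $(g,z)$ blocks. All workers in $S$ rank $f$ first, so $f$ employs $\Ch_f(S)=S$. Then $g'$ must employ $z$, and $g$ is unmatched.

Let $g$ list only $s_2$. Assign $\Ch_f(S+z)$ to $f$, $s_1$ to $g'$ and $s_2$ to $g$. This matching is stable at the reported profile, since $g$ and $g'$ have their first choices and $f$ desires nobody in $S+z$. So $h_F$ gives $s_2$ to $g$, and $\{s_2\}\succ_g^B\emptyset$.
\end{proof}

The polynomial test of Theorem~\ref{test} does not survive either, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{hard}
For substitutable preferences whose choice maps are given by Boolean circuits, it is NP-hard to decide whether a firm $f$ can Blair-manipulate $h_F$. This holds even if workers have quota one, there are three firms, $f$ is responsive, and only one firm violates LAD.
\end{theorem}

\begin{proof}
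We reduce from the problem of deciding whether a graph on $V=\{v_1,\dots,v_n\}$ has an independent set of size $k$. We may assume that $2\leq k\leq n$ and that $v_1v_2$ is an edge. Let $S=\{s_1,\dots,s_k\}$, $W=V\cup S\cup\{z\}$ and $U=V+s_1$. Call a set of workers \emph{safe} if it contains $s_1$ and an endpoint of every edge. The firms are as follows.
\begin{itemize}
\item Firm $f$ is responsive with quota $k$ and ranking $v_1,\dots,v_n,s_1,\dots,s_k$. Worker $z$ is unacceptable to it.
\item Firm $g$ chooses $X\cap U$ from $X$, together with $z$ if $z\in X$ and $X$ is not safe. This map satisfies SUB and LAD.\footnote{It is induced by a preference. Value $Y\subseteq U+z$ at $2|Y\cap U|$. If $z\in Y$, add $1$ when $Y$ is not safe and subtract $1$ when it is. Break ties arbitrarily and make all other sets unacceptable.}
\item Firm $g'$ ranks $\{z\}$ first, followed by the subsets of $V$ in decreasing order of size. It chooses $\{z\}$ if $z\in X$, and $X\cap V$ otherwise. This map satisfies SUB.
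\end{itemize}
Each $v\in V$ has the list $g',f,g$. Worker $s_1$ has the list $f,g$, the other $s_i$ list only $f$, and $z$ has the list $g,g'$. Circuits for all choice maps can be built in polynomial time.

Run DA at the true profile. First $f$ makes offers to $v_1,\dots,v_k$, $g$ to $U$, and $g'$ to $z$. Workers $v_1$ and $v_2$ reject $g$. So $g$ makes an offer to $z$, who rejects $g'$. Then $g'$ obtains all of $V$. Hence $\mu_F(f)=S$.

Let $T\subseteq V$ be independent with $|T|=k$, and let $f$ report the choice map $Y\mapsto Y\cap T$. Assign $T$ to $f$, $U\setminus T$ to $g$ and $z$ to $g'$. Firms $f$ and $g'$ desire nobody. Since $U\setminus T$ is safe, $g$ desires only members of $T$, and they prefer $f$. The matching is stable, so $h_F$ gives $T$ to $f$, and $T\succ_f^B S$.

Conversely, let a report of $f$ produce $\nu$ with $T=\nu(f)\succ_f^B S$. Then $T$ consists of the best $k$ workers of $T\cup S$ and contains some $v\in V$. Since $(g',v)$ does not block, $g'$ employs $z$. Since $(g,z)$ does not block, $\nu(g)$ is safe. Thus $s_1\notin T$, and so no $s_i$ belongs to $T$. Hence $T$ is a set of $k$ vertices. It is independent, because $\nu(g)$ contains an endpoint of every edge.
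\end{proof}

\section{Concluding remarks}

The General Manipulability Theorem holds for all preferences that satisfy substitutability and LAD. With at least three firms, its converse in Blair's order holds exactly for the firms whose dismissals do not depend on whom they hire. Any other firm can be placed in a market where an offer that it ultimately loses costs it a worker it would have preferred to one of its own.

Two questions remain. Theorem~\ref{domain} concerns domains, and it does not say which individual preferences violating LAD can never themselves gain, in Blair's order, over the optimal stable set. Also, the set $T^*$ of Theorem~\ref{test} is maximal in Blair's order, and we have not addressed how to find the best attainable set for the complete preference $\succ_f$.

\section*{References}

\begin{enumerate}
\item Alkan, A. (2002). ``A Class of Multipartner Matching Markets with a Strong Lattice Structure,'' \textit{Economic Theory}, \textbf{19}: 737--746.

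\item Arribillaga, R. P., Mill\'{a}n, B. and Pepa Risma, E. (2026). ``Contractual Structure and Obvious Manipulation in Many-to-Many Matching,'' arXiv:2611.17029.

\item Aziz, H., Seedig, H. G. and von Wedel, J. K. (2015). ``On the Susceptibility of the Deferred Acceptance Algorithm,'' arXiv:1502.06318.

\item Ba\"{\i}ou, M. and Balinski, M. (2000). ``Many-to-Many Matching: Stable Polyandrous Polygamy (or Polygamous Polyandry),'' \textit{Discrete Applied Mathematics}, \textbf{101}: 1--12.

\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable Matchings with Multiple Partners,'' \textit{Mathematics of Operations Research}, \textbf{13}: 619--628.

\item Bonifacio, A. G., Juarez, N., Neme, P. and Oviedo, J. (2021). ``Cycles to Compute the Full Set of Many-to-Many Stable Matchings,'' arXiv:2110.11846.

\item Chambers, C. P. and Yenmez, M. B. (2017). ``Choice and Matching,'' \textit{American Economic Journal: Microeconomics}, \textbf{9}: 126--147.

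\item Chambers, C. P. and Yenmez, M. B. (2018). ``A Simple Characterization of Responsive Choice,'' \textit{Games and Economic Behavior}, \textbf{111}: 217--221.

\item Demange, G., Gale, D. and Sotomayor, M. (1987). ``A Further Note on the Stable Matching Problem,'' \textit{Discrete Applied Mathematics}, \textbf{16}: 217--222.

\item Dubins, L. E. and Freedman, D. A. (1981). ``Machiavelli and the Gale-Shapley Algorithm,'' \textit{American Mathematical Monthly}, \textbf{88}: 485--494.

\item Gale, D. and Sotomayor, M. (1985). ``Some Remarks on the Stable Matching Problem,'' \textit{Discrete Applied Mathematics}, \textbf{11}: 223--232.

\item Hatfield, J. W. and Kojima, F. (2009). ``Group Incentive Compatibility for Matching with Contracts,'' \textit{Games and Economic Behavior}, \textbf{67}: 745--749.

\item Hatfield, J. W., Kojima, F. and Narita, Y. (2014). ``Many-to-Many Matching with Max-Min Preferences,'' \textit{Discrete Applied Mathematics}, \textbf{179}: 235--240.

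\item Hatfield, J. W. and Milgrom, P. (2005). ``Matching with Contracts,'' \textit{American Economic Review}, \textbf{95}: 913--935.

\item Irving, R. W. and Leather, P. (1986). ``The Complexity of Counting Stable Marriages,'' \textit{SIAM Journal on Computing}, \textbf{15}: 655--667.

\item Jiao, Z. and Tian, G. (2017). ``The Blocking Lemma and Strategy-Proofness in Many-to-Many Matchings,'' \textit{Games and Economic Behavior}, \textbf{102}: 44--55.

\item Kesten, O. (2010). ``School Choice with Consent,'' \textit{Quarterly Journal of Economics}, \textbf{125}: 1297--1348.

\item Manasero, P. B. and Oviedo, J. (2022). ``General Manipulability Theorem for a Matching Model,'' arXiv:2210.06549.

\item Mart\'{\i}nez, R., Mass\'{o}, J., Neme, A. and Oviedo, J. (2004). ``On Group Strategy-Proof Mechanisms for a Many-to-One Matching Model,'' \textit{International Journal of Game Theory}, \textbf{33}: 115--128.

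\item Mart\'{\i}nez, R., Mass\'{o}, J., Neme, A. and Oviedo, J. (2010). ``The Blocking Lemma for a Many-to-One Matching Model,'' \textit{Journal of Mathematical Economics}, \textbf{46}: 937--949.

\item Romero-Medina, A. and Triossi, M. (2017). ``Two-Sided Strategy-Proofness in Many-to-Many Matching Markets,'' Working Paper 17-17, Departamento de Econom\'{\i}a, Universidad Carlos III de Madrid.

\item Roth, A. (1982). ``The Economics of Matching: Stability and Incentives,'' \textit{Mathematics of Operations Research}, \textbf{7}: 617--628.

\item Roth, A. (1984). ``Stability and Polarization of Interests in Job Matching,'' \textit{Econometrica}, \textbf{52}: 47--57.

\item Roth, A. (1985). ``The College Admissions Problem is not Equivalent to the Marriage Problem,'' \textit{Journal of Economic Theory}, \textbf{36}: 277--288.

\item S\"{o}nmez, T. (1997). ``Manipulation via Capacities in Two-Sided Matching Markets,'' \textit{Journal of Economic Theory}, \textbf{77}: 197--204.

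\item Sotomayor, M. (1996). ``Admission Mechanisms of Students to Colleges. A Game-Theoretic Modeling and Analysis,'' \textit{Brazilian Review of Econometrics}, \textbf{16}: 25--63.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,'' \textit{International Journal of Game Theory}, \textbf{41}: 179--193.

\item Tang, Q. and Yu, J. (2014). ``A New Perspective on Kesten's School Choice with Consent Idea,'' \textit{Journal of Economic Theory}, \textbf{154}: 543--561.
\end{enumerate}

\end{document}
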